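# Stability Replaces Trust: Certified Privacy for Quantum Learning with an Untrusted Data Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that quantum communication lets an untrusted Data Processor learn whatever a trusted differentially private one can, with polynomial sample overhead. No computational assumption, shared entanglement or trusted third party is used. Each of $n$ Respondents sends one stabilizer state and checks a classical reply. Any private learner on $m$ records can be run in this way. On the event that the checks pass, the entire memory of an arbitrary processor is $(\varepsilon,\delta)$-differentially private with $\delta=O(m^4/(\varepsilon n^2))$.

The checks also certify that the training set has been forgotten. For independent records from an alphabet $\mathcal Z$, the memory of an accepted processor holds $O((m^2/n)\ln(n|\mathcal Z|))$ nats about all the records together. We prove that stability under resampling is necessary and sufficient for certified forgetting, and that no classical protocol can achieve it while learning anything.

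The rate $1/n^2$ is optimal, even with unlimited interaction. Learning $d$-bit parities with certified privacy takes $\Theta(d/\sqrt\delta)$ Respondents with quantum messages and $\Theta(d/\delta)$ with classical messages, for all $\delta\ge 2^{-d/8}$. For $\delta=n^{-c}$ with $1\le c<2$, the quantum advantage is therefore exponential.

## I. Introduction

Differential privacy (DP) [2] is most useful when the party that processes the data is trusted. Without that trust, classical information-theoretic privacy must be enforced by the individual data holders, because the processor can copy whatever it receives. The cost can be exponential. A trusted processor learns $d$-bit parities privately from $O(d)$ records, whereas locally private learning needs $2^{\Omega(d)}$ records [3].

Dasgupta, Warsi and Hayashi [1] proposed that quantum encodings might change this situation. In their model a *Respondent* supplies encoded data to an untrusted *Data Processor*. They call a procedure *information-theoretically admissible* (ITA) if it is not a degraded form of a strictly more informative one. They show that classical admissible procedures allow the input to be reconstructed, and they give a quantum example in which non-orthogonality prevents perfect recovery. Two questions remain. Can an untrusted processor learn as much as a trusted private one? And can the Respondents check, in a single run, that it has kept nothing it should not?

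We answer both questions affirmatively and determine the best possible privacy parameter. Exact admissibility turns out to be too fragile for this purpose (Proposition 1), so we replace it by a test. Each Respondent accepts or rejects at the end of the protocol. We require that, for every processor, the subnormalized state of its whole memory on the accepting event be differentially private. We call this *certified privacy*.

Several earlier ideas enter the construction. Quantum seals [6]–[8] make the reading of a message detectable. A message that is readable with probability $p$ can be read without detection with probability about $p^2$, and this trade-off is tight [7], [8]. Certified deletion [9] provides classical proofs that encrypted data have been destroyed. Its extensions to computation on the data [10], [11] use computational assumptions. Aaronson and Rothblum [12] showed that private algorithms give gentle measurements. Stability under resampling has been studied as replicability and perfect generalization [13]–[16].

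The closest result on privacy is due to Alabi and Khabiboulline [5]. They obtain trusted-model accuracy for two-party Hamming distance, against parties that must reproduce the prescribed quantum messages exactly. Our processor may deviate arbitrarily, and our result covers all statistical learning tasks.

Our first contribution is an encoding, with a parameter $p$, whose test constrains every processor (Theorem 1). Acceptance implies $(\varepsilon,O(p^2/\varepsilon))$-DP. It also implies that the processor's memory is within $2\sqrt p$, on average, of a state that depends only on the data distribution. The latter bound does not grow with the number of Respondents, although about $np$ records are available to the processor while it computes.

Our second contribution shows that every private learner, including one with quantum output, can pass the test (Theorem 2). If the trusted learner uses $m$ records, then $O(m^2/\sqrt{\varepsilon\delta})$ Respondents suffice. Certified forgetting has the same sample complexity as stable learning, up to constants (Theorem 3), and it is impossible classically (Theorem 4).

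Our third contribution is a strong converse for arbitrary interactive quantum protocols (Theorem 5). It shows that our one-round protocol is optimal for parities up to a constant factor. For $\delta=n^{-c}$ and constant $\varepsilon$, the number of Respondents needed to match a trusted processor is as follows.

| | Classical messages | Quantum messages |
|---|---|---|
| $c<1$ | polynomial | polynomial |
| $1\le c<2$ | exponential for parities | **polynomial for every task** |
| $c\ge2$ | exponential for parities | exponential for parities |

The first row gives no real protection, since it permits publishing whole records. This is why one normally requires $\delta\ll1/n$ [4]. Quantum messages reach that regime, and classical messages do not.

The paper is organized as follows. Section II fixes notation, and Section III defines the model. Section IV analyzes arbitrary processors, and Section V constructs the honest one. Section VI gives the converse. The appendices contain the proofs and a comparison with prior work.

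## II. Notations

All spaces are finite dimensional. Records lie in $\mathcal Z=\mathbb F_2^\ell$ with $\ell\ge1$. Two datasets are *neighbors* if they differ in one entry. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. For a random vector $f$, we set $\operatorname{Var}(f)=\mathbb E\|f-\mathbb Ef\|^2$. For random operators the norm is $\|\cdot\|_2$.

*Learners.* A learner on $m$ records maps $s\in\mathcal Z^m$ to a state $\mathcal N(s)$. This includes the maps $s\mapsto\mathcal N^{(s)}(\rho_s)$ of [1], whose output is a hypothesis together with a quantum residue. The learner is $(\varepsilon,\delta)$-DP if
$$\operatorname{Tr}[\Lambda\mathcal N(s)]\le e^\varepsilon\operatorname{Tr}[\Lambda\mathcal N(s')]+\delta$$
for all neighbors $s,s'$ and all $0\preceq\Lambda\preceq\mathbb I$.

The learner is *$\gamma$-stable* if $\mathbb E\,\tfrac12\|\mathcal N(S)-\mathcal N(S')\|_1\le\gamma$ for independent $S,S'\sim D^m$ and every distribution $D$. For classical outputs this is equivalent to replicability, up to a constant factor in $\gamma$ [14], [15]. Stability in [1] is measured by mutual information, which we bound separately.

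## III. A Framework for Learning with an Untrusted Data Processor

### A. Exact Admissibility Is Not Robust

**Definition 1** (ITA [1]). An instrument $\{\mathcal M'_y\}$ is *more informative* than $\{\mathcal M_y\}$ on an ensemble $\{\rho_s\}$ if there are channels $\Gamma_y$ with $\Gamma_y\circ\mathcal M'_y(\rho_s)=\mathcal M_y(\rho_s)$ for all $s,y$. The instrument $\mathcal M$ is *ITA* if it is in turn more informative than every such $\mathcal M'$.

This definition constrains only those processors that reproduce the prescribed statistics exactly. The next result shows how much depends on that exactness. Fix states $\tau_l$ that span the operators on $\mathbb C^{\mathcal Z}$. Encode a letter $(z,l)$ as
$$\rho_{z,l}=(1-\zeta)|z\rangle\langle z|+\zeta\tau_l,\qquad 0<\zeta<1,$$
and encode a dataset by the tensor product.

**Proposition 1.** *Let $P(w|s)$ be a classical $(\varepsilon,0)$-DP learner on $n$ records. There is a measurement $\mathcal M$ with outcomes $(w,u)$ such that:*

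1. *$\mathcal M$ is ITA for every $\zeta$.*
2. *As $\zeta\to0$, its outcome is $(\varepsilon+o(1),0)$-DP, and the law of $w$ tends to $P(\cdot|z_1,\dots,z_n)$.*
3. *Some processor reproduces the outcome law within total variation $n\zeta$ and learns all of $z_1,\dots,z_n$ with probability at least $1-n\zeta$.*

*Proof.* See Appendix A. ∎

Thus every purely private learner has an admissible implementation, but that fact alone gives the Respondents nothing they can check.

### B. Certified Privacy and Certified Stability

There are $n$ Respondents, and Respondent $i$ holds a classical record $z_i$. They share no randomness or entanglement, and they communicate only with the Data Processor.

A *protocol* has any finite number of steps. In each step the processor exchanges quantum messages with one Respondent. The order of the steps is fixed, which loses no generality because idle steps may be inserted. At the end, each Respondent accepts or rejects, and the honest processor produces an output. A protocol is *classical* if all messages and memories are classical.

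A dishonest processor may use any strategy. Let $B$ denote its final memory. Let $\omega_s$ be the subnormalized state of $B$ on the event that all Respondents accept, given the dataset $s$. Let $\hat B$ be the system in the state
$$\hat\omega_s=\omega_s\oplus(1-\operatorname{Tr}\omega_s)|\bot\rangle\langle\bot| .$$

**Definition 2** (Certified privacy). For an adversary that interacts with Respondent $i$ alone, let $\omega^i_z$ be its subnormalized state on the event that $i$ accepts, given the record $z$. A protocol is *certified $(\varepsilon,\delta)$-DP* if
$$\operatorname{Tr}[\Lambda\omega^i_z]\le e^\varepsilon\operatorname{Tr}[\Lambda\omega^i_{z'}]+\delta \tag{1}$$
for all $i,z,z'$, all adversaries and all $0\preceq\Lambda\preceq\mathbb I$.

The adversary may include all the other Respondents. In particular, (1) implies the same inequality for $\omega_s$ and $\omega_{s'}$ when $s,s'$ are neighbors.

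**Definition 3** (Certified stability). A protocol is *certified $\gamma$-stable* if $\mathbb E\|\omega_S-\omega_{S'}\|_1\le\gamma$ for independent $S,S'\sim D^n$, for every $D$ and every processor.

Under this condition an accepted processor may have learned about $D$, but it has forgotten which sample it learned from.

**Definition 4** (Emulation). A protocol *emulates* a learner $\mathcal N$ on $m$ records *within $\eta$* if, for every $D$, the honest output state on $S\sim D^n$ is within trace distance $\eta$ of $\mathbb E_{T\sim D^m}\mathcal N(T)$.

Emulation transfers any success probability of $\mathcal N$, such as a PAC guarantee, with additive loss $\eta$.

## IV. Privacy and Stability Guarantees Against Every Data Processor

### A. The Sealed Encoding

Fix $k\ge1$, and put $p=2^{-k}$ and $\mathcal X=\mathbb F_2^k\times\mathbb F_2^\ell$. In the *$p$-sealed protocol*, a Respondent with record $z$ acts as follows.

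1. Choose $A\in\mathbb F_2^{\ell\times k}$ and $b\in\mathbb F_2^k$ uniformly, and keep them secret.
2. Send the $(k+\ell)$-qubit state
$$|\psi_{z,A,b}\rangle=\sqrt p\sum_{j\in\mathbb F_2^k}(-1)^{b\cdot j}\,|j,\;z+Aj\rangle. \tag{2}$$
3. Receive a classical string $u=(u',u'')\in\mathcal X$, and accept if and only if $u'+A^{\mathsf T}u''=b$.

The Respondent needs only a Clifford circuit and no quantum memory. The state (2) is a coset state [17], [18], and measuring it in the Hadamard basis gives a valid reply, as in certified deletion [9], [11].

Unlike a ciphertext, the state contains the record in the clear on the branch $j=0$. We call this branch *open*. On the other branches, the record is hidden by pairwise independent one-time pads.

### B. Acceptance Implies Privacy and Stability

For $A=(A_1,\dots,A_n)$ and $j=(j_1,\dots,j_n)$, write $x(s,A,j)=((j_i,z_i+A_ij_i))_{i\le n}\in\mathcal X^n$.

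**Lemma 1.** *For every processor there are unit vectors $v(x)$, $x\in\mathcal X^n$, on a system $UBE$ such that*
$$\omega_s=\mathbb E_A\operatorname{Tr}_{UE}|\phi(s,A)\rangle\langle\phi(s,A)|,\qquad \phi(s,A):=\mathbb E_j\,v(x(s,A,j)), \tag{3}$$
*where $j$ is uniform.*

**Theorem 1.** *The $p$-sealed protocol has the following properties, for every $n$ and every processor.*

1. *For all $i,z,z'$ and $0\preceq\Lambda\preceq\mathbb I$,*
$$\Big|\sqrt{\operatorname{Tr}[\Lambda\omega^i_z]}-\sqrt{\operatorname{Tr}[\Lambda\omega^i_{z'}]}\Big|\le2p. \tag{4}$$
*Hence the protocol is certified $\big(\varepsilon,\,4p^2/(1-e^{-\varepsilon})\big)$-DP for every $\varepsilon>0$.*
2. *The protocol is certified $2\sqrt p$-stable.*
3. *If the records are independent, then $I[S;\hat B]\le6p\ln(3n|\mathcal Z|/p^2)$.*
4. *The processor's memory, taken without the verdicts, is $(0,p)$-DP.*

*Proof.* See Appendix B for both statements. ∎

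The reason for the theorem is visible in (3). Without the test, the processor's state is an average of density operators over the branches. The test turns this into an average of vectors. An open record then has amplitude $p$, and so it contributes probability of order $p^2$.

Part 4 limits the harm done by a processor that is willing to be caught. For a processor accepted with probability at least $1/2$ on both records, (4) also shows that conditioning on acceptance changes $(\varepsilon,\delta)$ to at most $(\varepsilon+6p,2\delta)$.

## V. From Trusted Learners to Certified Protocols

### A. The Honest Data Processor

Let $\{\sigma_x\}_{x\in\mathcal X^n}$ be states on $B$, with purifications $|\sqrt{\sigma_x}\rangle\!\rangle=(\sqrt{\sigma_x}\otimes\mathbb I)\sum_y|y,y\rangle$ on $BE$. The honest processor applies the isometry
$$|x\rangle\mapsto|x\rangle\,|\sqrt{\sigma_x}\rangle\!\rangle$$
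to the $n$ messages. It then measures the messages in the Hadamard basis, returns the outcomes, and outputs $B$. For classical $\sigma_x$, the first step is the coherent sampling used in [12].

**Lemma 2.** *Fix $s$, and let $X=x(s,A,j)$ with $A$ and $j$ uniform. The output state is $\mathbb E\,\sigma_X$. The probability that some Respondent rejects is at most $\operatorname{Var}(\sqrt{\sigma_X})$.*

*Proof.* See Appendix C. ∎

### B. Every Private Learner Can Be Certified

Given a learner $\mathcal N$ on $m$ records, let $\sigma_x$ be its average output on a uniformly random ordered $m$-tuple of distinct open positions of $x$. If fewer than $m$ positions are open, let $\sigma_x$ be a fixed state.

**Theorem 2.** *Let $\mathcal N$ be $(1,\delta_0)$-DP, and suppose $np\ge2m$. The resulting protocol emulates $\mathcal N$ within $e^{-np/8}$. On every dataset, the probability that some Respondent rejects is at most*
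$$\frac{4m^2}{np}+2m\delta_0 .$$

*Proof.* See Appendix C. ∎

Subsampling makes the influence of one open record on $\sqrt{\sigma_x}$ of order $m/(np)$. The squared influences of about $np$ records then add up. Combining Theorems 1 and 2 gives our main positive result.

**Corollary 1.** *Let $\varepsilon,\delta,\eta\in(0,1]$, and let $\mathcal N$ be a $(1,\eta/(4m))$-DP learner on $m$ records. For every*
$$n\ge\frac{46\,m^2}{\eta\sqrt{\varepsilon\delta}},$$
*there is a one-round protocol with $n$ Respondents such that:*

1. *It emulates $\mathcal N$ within $\eta$, and on every dataset all Respondents accept with probability at least $1-\eta$.*
2. *It is certified $(\varepsilon,\delta)$-DP.*
3. *For independent records and every processor, $I[S;\hat B]\le\frac{96m^2}{\eta n}\ln(3n^3|\mathcal Z|)$.*

*Proof.* See Appendix C. ∎

For constant $\varepsilon,\eta$ and fixed $c<2$, we obtain $\delta=n^{-c}$ with $n=O(m^{4/(2-c)})$. For example, every finite class $\mathcal H$ is privately PAC learnable to constant error with $m=O(\log|\mathcal H|)$ [3]. It can therefore be learned from $\operatorname{polylog}|\mathcal H|$ Respondents without a trusted processor.

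### C. Stability Is Necessary and Sufficient

**Theorem 3.**

1. *Let $\mathcal N$ be a $\gamma$-stable learner on $m$ records, and suppose $np\ge2m$. The $p$-sealed protocol has an honest processor that emulates $\mathcal N$ within $e^{-np/8}$. For every $D$, it is rejected on $S\sim D^n$ with probability at most $\gamma+2e^{-np/8}$.*
2. *Suppose a protocol with $n$ Respondents is certified $\gamma$-stable. Running it honestly, with output $\bot$ on rejection, gives a $\gamma$-stable learner on $n$ records.*

*Proof.* See Appendix C. ∎

At constant error parameters, certified stability therefore costs only a constant factor more data than stability with a trusted processor. Classically it cannot be achieved with any amount of data.

**Theorem 4.** *Suppose a classical protocol is certified $\gamma$-stable, and its honest processor is rejected with probability at most $\eta$ under every $D^n$. Then its output laws under any two data distributions are within total variation $22\sqrt{\gamma+2\eta}$.*

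*Proof.* See Appendix D. ∎

The bound does not depend on $n$ or on the number of rounds. For small $\gamma$ and $\eta$, such a protocol cannot even tell whether all records are $0$ or all are $1$.

## VI. Optimality and Quantum Advantage

For $a\in\mathbb F_2^d$, let $\mu_a$ be the law of $(x,a\cdot x)$ with $x$ uniform in $\mathbb F_2^d$. A protocol *succeeds on $a$* if, on $S\sim\mu_a^n$, all Respondents accept and the output is $a$.

**Theorem 5.** *Consider any certified $(\varepsilon,\delta)$-DP protocol with $n$ Respondents, any number of rounds, and messages of any dimension. For uniform $a$,*
$$\Pr[\text{success}]\le3n^3\,2^{-d/2}\exp\!\big(\varepsilon+7+7n\sqrt\delta\big). \tag{5}$$
*For classical protocols, (5) holds with $\delta$ in place of $\sqrt\delta$.*

*Proof.* See Appendix E. ∎

The difficulty is that privacy is promised only at the end of the protocol and only on acceptance. Intermediate messages need not be private, and there is no classical transcript to analyze.

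The proof first splits each Respondent's accepting operator into a private part and a remainder of weight $O(\sqrt\delta)$. An operator parallel sum then converts the private part into a process that may halt early but is private at every step. Finally, we show that such processes halt or err almost as often under a random $\mu_a$ as under the average of these distributions.

**Corollary 2.** *Let $d$ be sufficiently large and $2^{-d/8}\le\delta\le1$. Consider certified $(1,\delta)$-DP protocols that succeed on every $a$ with probability at least $0.9$. The least possible number of Respondents is*
$$\Theta(d/\sqrt\delta)\ \text{ with quantum messages},\qquad\Theta(d/\delta)\ \text{ with classical messages}.$$
*The quantum bound is attained by a sealed protocol whose honest processor runs in time polynomial in $n$ and is accepted with probability at least $0.95$ on every dataset.*

*Proof.* See Appendix E. ∎

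For instance, take $\delta=n^{-3/2}$. Then $O(d^4)$ Respondents suffice with quantum messages, while (5) shows that a classical protocol needs $\Omega(2^{d/6})$. If $\delta\le n^{-2}$, quantum protocols also need $\Omega(2^{d/6})$.

## VII. Conclusion

One quantum message and one classical reply per Respondent recover the statistical power of a trusted private processor, with polynomial overhead. The same exchange certifies that the processor has forgotten its training set. The threshold for matching a trusted processor is $\delta\approx n^{-2}$ with quantum messages and $\delta\approx n^{-1}$ with classical ones.

The results assume noiseless devices and keys that remain secret. They concern learning from a distribution, since the honest processor uses only a subsample. The general honest processor need not be computationally efficient. We also do not know whether the factor $m^2$ in Corollary 1 can be reduced when only certified privacy is required.

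## Organization of the Appendix

- **Admissibility:** Appendix A proves Proposition 1.
- **Achievability:** Appendix B treats arbitrary processors, and Appendix C treats the honest processor.
- **Converses:** Appendix D proves the classical impossibility result, and Appendix E proves the bounds for parities.
- **Comparisons:** Appendix F relates the results to prior work.

## Appendix A: Proof of Proposition 1

Discard the outputs that never occur. Pure privacy then gives $P(w|s)>0$ for all $w$ and $s$. For $u\in\mathcal Z^n$, put
$$|e_{w,u}\rangle=|\mathcal Z|^{-n/2}\sum_s(-1)^{u\cdot s}\sqrt{P(w|s)}\,|s\rangle .$$
The operators $|e_{w,u}\rangle\langle e_{w,u}|$ sum to $\mathbb I$. Let $\mathcal M$ be this measurement, with no residual system. On $|s\rangle$, its outcome law is $|\mathcal Z|^{-n}P(w|s)>0$. Part 2 follows by continuity.

The differences $\rho_{z,l}-\rho_{z,l'}$ span the traceless operators. Hence the encoded letters span all operators on one register, and the encoded datasets span all operators on $n$ registers. If $\mathcal M'$ is more informative than $\mathcal M$, taking traces shows that it has the same effects. Every Kraus operator of $\mathcal M'_{w,u}$ then has the form $|\xi\rangle\langle e_{w,u}|$. So $\mathcal M'$ is obtained from $\mathcal M$ by preparing a state that depends only on $(w,u)$. This proves part 1.

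For part 3, measure in the computational basis, record the result, and then apply $\mathcal M$. This has the prescribed outcome law on $|s\rangle$. The encoded dataset is a mixture in which $|s\rangle\langle s|$ has weight $(1-\zeta)^n\ge1-n\zeta$. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

The messages do not depend on the processor's actions, so we may give it all of them at the outset. Its strategy is then an isometry $\sum_{u\in\mathcal X^n}|u\rangle^U\otimes V_u$, where $u$ lists the replies and $V_u$ maps into $BE$. Define the unit vectors
$$v(x)=\sum_u(-1)^{u\cdot x}|u\rangle\otimes V_u|x\rangle .$$

Fix $s$, $A$ and $u$. Exactly one value of $b=(b_1,\dots,b_n)$ makes all Respondents accept, and it has probability $p^n$. For this value,
$$\sum_ib_i\cdot j_i=u\cdot x(s,A,j)+\sum_iu_i''\cdot z_i .$$
The last sum does not depend on $j$. Therefore
$$V_u\bigotimes_i|\psi_{z_i,A_i,b_i}\rangle=\pm p^{n/2}\sum_j(-1)^{u\cdot x(s,A,j)}V_u|x(s,A,j)\rangle=\pm p^{-n/2}(\langle u|\otimes\mathbb I)\,\phi(s,A).$$
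Take the outer product, multiply by $p^n$, sum over $u$, trace out $E$, and average over $A$. This gives (3). ∎

### B. Proof of Theorem 1

Distinct nonzero vectors in $\mathbb F_2^k$ are linearly independent. Hence the vectors $Aj$ with $j\ne0$ are uniform and pairwise independent. We use this fact throughout.

**(Step 1: Privacy.)** Apply Lemma 1 with $n=1$, and write
$$\phi(z,A)=p\,v(0,z)+\xi,\qquad\xi=p\sum_{j\neq0}v(j,z+Aj).$$
By pairwise independence, neither $\mathbb E\xi$ nor $\mathbb E|\xi\rangle\langle\xi|$ depends on $z$. Thus
$$\operatorname{Tr}[\Lambda\omega^i_z]=\big\|\Lambda^{1/2}\big(p\,v(0,z)+\mathbb E\xi\big)\big\|^2+\operatorname{Var}(\Lambda^{1/2}\xi),$$
where only $v(0,z)$ depends on $z$. The triangle inequality and $\|v(0,z)-v(0,z')\|\le2$ give (4). The Cauchy–Schwarz inequality $(y+2p)^2\le e^\varepsilon y^2+4p^2/(1-e^{-\varepsilon})$ completes part 1.

Averaged over $A$ and $b$, the message is
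$$p|0,z\rangle\langle0,z|+p\sum_{j\ne0}|j\rangle\langle j|\otimes\mathbb I/|\mathcal Z|.$$
Any two such states are within trace distance $p$. This proves part 4.

**(Step 2: A variance bound.)** Let the records $Z_i$ be independent. Put $X_i=(J_i,Z_i+A_iJ_i)$ with $J_i$ uniform, and define
$$(\mathsf Tf)(z,A)=p\sum_jf(j,z+Aj).$$
This map preserves constants, and $\mathbb E(\mathsf Tf)(Z_i,A_i)=\mathbb Ef(X_i)$. The variables $Z_i+A_ij$ are pairwise independent for all $j$, including $j=0$. Consequently,
$$\operatorname{Var}(\mathsf Tf)=p^2\sum_j\operatorname{Var}f(j,Z_i+A_ij)=p\,\mathbb E\operatorname{Var}(f(X_i)\mid J_i)\le p\operatorname{Var}f(X_i).$$

We now tensorize, as for maximal correlation [19]. Write the Hoeffding decomposition $v=\sum_{I\subseteq[n]}v_I$, in which $v_I$ depends only on $X_I$ and has mean zero in each of those coordinates. Since $\phi=\mathsf T^{\otimes n}v$, the functions $\phi_I=\mathsf T^{\otimes n}v_I$ form the Hoeffding decomposition of $\phi$. They are orthogonal, and applying the last inequality in each coordinate of $I$ gives
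$$\mathbb E\|\phi_I\|^2\le p^{|I|}\,\mathbb E\|v_I\|^2,\qquad\text{where}\quad\sum_I\mathbb E\|v_I\|^2=1. \tag{6}$$
Let $\bar\phi=\mathbb E\phi=v_\emptyset$ and $r=\|\bar\phi\|^2$. Then
$$V:=\operatorname{Var}(\phi)\le p(1-r). \tag{7}$$

**(Step 3: Stability.)** Let $\phi'$ be an independent copy of $\phi$. We have $\||\phi\rangle\langle\phi|-|\phi'\rangle\langle\phi'|\|_1\le\|\phi-\phi'\|\,\|\phi+\phi'\|$. By (3), (7) and Cauchy–Schwarz,
$$\mathbb E\|\omega_S-\omega_{S'}\|_1\le\sqrt{2V(2V+4r)}\le2\sqrt{p(1-r)(1+r)}\le2\sqrt p .$$
This proves part 2.

**(Step 4: Mutual information.)** If $r=1$, then $\phi$ is constant and the claim is trivial. Otherwise define the unit vectors
$$\hat\phi=\phi\oplus\sqrt{1-\|\phi\|^2}\,|\bot\rangle,\qquad\hat\phi_0=\bar\phi\oplus\sqrt{1-r}\,|\bot\rangle .$$
A fixed channel maps $\mathbb E_A|\hat\phi\rangle\langle\hat\phi|$ to $\hat\omega_s$. By data processing, $I[S;\hat B]\le H(\rho)$, where $\rho=\mathbb E_{S,A}|\hat\phi\rangle\langle\hat\phi|$.

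The last coordinates of $\hat\phi$ and $\hat\phi_0$ differ by at most
$$\frac{|\|\phi\|^2-r|}{\sqrt{1-r}}\le\frac{2\|\phi-\bar\phi\|}{\sqrt{1-r}} .$$
So (7) gives $\mathbb E\|\hat\phi-\hat\phi_0\|^2\le5p$.

Let $\Pi_0$ project onto $\hat\phi_0$. For $1\le h\le n$, let $\Pi_h$ project onto the span of $|\bot\rangle$, $\bar\phi$ and all values of the functions $v_I$ with $1\le|I|\le h$. These projections increase with $h$, and $\rho$ is supported on $\Pi_n$. With $M=2n|\mathcal X|$,
$$\operatorname{rank}\Pi_h\le2+\sum_{g=1}^h(n|\mathcal X|)^g\le M^h\qquad(h\ge1).$$
We have shown that $\operatorname{Tr}[\rho(\Pi_n-\Pi_0)]\le5p$. For $h\ge1$, (6) gives $\operatorname{Tr}[\rho(\Pi_n-\Pi_h)]\le p^{h+1}$.

On the range of $\Pi_n$, put $N=\sum_{h<n}(\Pi_n-\Pi_h)$. Then $\operatorname{Tr}[\rho N]\le5p+p^2/(1-p)\le6p$, and the eigenvalue $h$ of $N$ has multiplicity at most $M^h$. The Gibbs inequality $H(\rho)\le\beta\operatorname{Tr}[\rho N]+\ln\operatorname{Tr}e^{-\beta N}$, with $\beta=\ln(M/p)$, gives
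$$H(\rho)\le6p\ln\frac{2n|\mathcal Z|}{p^2}+\ln\frac1{1-p}\le6p\ln\frac{3n|\mathcal Z|}{p^2}.$$
This completes the proof of Theorem 1. ∎

## Appendix C: Proofs of Lemma 2, Theorem 2, Corollary 1 and Theorem 3

### A. Proof of Lemma 2

Measuring the messages does not change the marginal state of $B$, which is $\mathbb E\sigma_X$. For the honest processor,
$$V_u|x\rangle=|\mathcal X|^{-n/2}(-1)^{u\cdot x}|\sqrt{\sigma_x}\rangle\!\rangle .$$
So $v(x)$ is a fixed unit vector on $U$ tensored with $|\sqrt{\sigma_x}\rangle\!\rangle$. By (3) and convexity,
$$\operatorname{Tr}\omega_s=\mathbb E_A\|\phi(s,A)\|^2\ge\|\mathbb E\sqrt{\sigma_X}\|_2^2=1-\operatorname{Var}(\sqrt{\sigma_X}). \tag{8}$$
∎

### B. Proof of Theorem 2

We use the Efron–Stein inequality [20]. For a function of independent variables, it states that $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in the $i$th variable. It extends to vectors by summing over coordinates.

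**Claim 1.** *Suppose $\operatorname{Tr}[\Lambda\sigma']\le e\operatorname{Tr}[\Lambda\sigma]+\delta_0$ for all $0\preceq\Lambda\preceq\mathbb I$. Let $\tau=(1-\lambda)\sigma+\lambda\sigma'$ with $\lambda\in[0,1]$. Then $\|\sqrt\sigma-\sqrt\tau\|_2^2\le2\lambda^2+2\lambda\delta_0$.*

*Proof.* Let $F=\|\sqrt\sigma\sqrt\tau\|_1$. Hölder's inequality gives
$$F\le\|\sigma^{1/4}\|_4\,\|\sigma^{1/4}\tau^{1/4}\|_2\,\|\tau^{1/4}\|_4=(\operatorname{Tr}\sqrt\sigma\sqrt\tau)^{1/2}.$$
By [21], some measurement has outcome laws $P$ on $\sigma$ and $Q$ on $\tau$ with $\sum\sqrt{PQ}=F$. Hence
$$\|\sqrt\sigma-\sqrt\tau\|_2^2\le2(1-F^2)\le4(1-F)=2\sum(\sqrt Q-\sqrt P)^2 .$$

Let $P'$ be the outcome law on $\sigma'$. Put $g=(P'-eP)_+$ and $Q_0=Q-\lambda g$. Then $\sum g\le\delta_0$ and
$$-\lambda P\le Q_0-P\le(e-1)\lambda P.$$
The sum $\sqrt{Q_0}+\sqrt P$ is always at least $\sqrt P$, and it is at least $2\sqrt P$ when $Q_0\ge P$. In both cases, $(\sqrt{Q_0}-\sqrt P)^2\le\lambda^2P$.

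The function $q\mapsto(\sqrt q-\sqrt P)^2$ has derivative at most $1$. Therefore $(\sqrt Q-\sqrt P)^2\le\lambda^2P+\lambda g$. Summing proves the claim. ∎

Fix $s$. The set $J$ of open positions contains each index independently with probability $p$. The state $\sigma_X$ depends only on $J$, so we write it as $\sigma_J$.

Let $i\notin J$, $t=|J|$ and $\lambda=m/(t+1)$. We show that
$$\|\sqrt{\sigma_{J\cup\{i\}}}-\sqrt{\sigma_J}\|_2^2\le2\lambda^2+2\lambda\delta_0. \tag{9}$$
For $t<m-1$, the left side is zero. For $t=m-1$, it is at most $2=2\lambda^2$.

For $t\ge m$, we have $\sigma_{J\cup\{i\}}=(1-\lambda)\sigma_J+\lambda\sigma'$, where $\sigma'$ averages over the tuples that contain $i$. In such a tuple, replace $i$ by a uniformly random unused element of $J$. The result is a uniform tuple from $J$, and the two datasets differ in at most one entry. Privacy of $\mathcal N$ thus gives the hypothesis of Claim 1, and (9) follows.

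For $t\sim\operatorname{Bin}(n-1,p)$,
$$\mathbb E\frac1{t+1}\le\frac1{np},\qquad\mathbb E\frac1{(t+1)^2}\le\mathbb E\frac2{(t+1)(t+2)}\le\frac2{(np)^2}.$$
Efron–Stein and (9) now yield
$$\operatorname{Var}(\sqrt{\sigma_J})\le np\,\mathbb E[2\lambda^2+2\lambda\delta_0]\le\frac{4m^2}{np}+2m\delta_0 .$$
Lemma 2 gives the bound on rejection.

Finally, let $S\sim D^n$. Conditioned on $|J|\ge m$, the selected tuple has law $D^m$. The Chernoff bound gives $\Pr[|J|<m]\le e^{-np/8}$, which proves the emulation claim. ∎

### C. Proof of Corollary 1

Choose the power of two with $8m^2/(\eta n)\le p<16m^2/(\eta n)$. The assumption on $n$ gives $p\le\sqrt{\varepsilon\delta/8}<1/2$.

Theorem 2 bounds rejection by $\eta/2+\eta/2$ and the emulation error by $e^{-1/\eta}\le\eta$. Since $1-e^{-\varepsilon}\ge\varepsilon/2$, Theorem 1 gives certified $(\varepsilon,\delta)$-DP. The information bound follows from part 3 of Theorem 1 and $p\ge1/n$. ∎

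### D. Proof of Theorem 3

For part 1, let $\sigma_x$ be the output of $\mathcal N$ on the first $m$ open records, or a fixed state if there are too few. Emulation follows as above.

Put $f=e^{-np/8}$. Average (8) over $S\sim D^n$ and use convexity again. For independent $T,T'\sim D^m$, the acceptance probability is at least
$$\|\mathbb E_{S,A,j}\sqrt{\sigma_X}\|_2^2\ge(1-f)^2\,\mathbb E\operatorname{Tr}\big[\sqrt{\mathcal N(T)}\sqrt{\mathcal N(T')}\big].$$
The Powers–Størmer inequality [22] states that $\operatorname{Tr}\sqrt\sigma\sqrt\tau\ge1-\frac12\|\sigma-\tau\|_1$ for states $\sigma,\tau$. So the right side is at least $(1-f)^2(1-\gamma)\ge1-2f-\gamma$.

Part 2 follows from $\frac12\|\hat\omega_s-\hat\omega_{s'}\|_1\le\|\omega_s-\omega_{s'}\|_1$. ∎

## Appendix D: Proof of Theorem 4

Consider the processor that behaves honestly and stores the transcript $Y=(Y_1,\dots,Y_N)$. The transcript includes its own coins and output, and each entry is produced by one party. Let $P_s$ be the law of $Y$ on the dataset $s$.

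Fix distributions $D_+$ and $D_-$, and put $D=(D_++D_-)/2$ and $\xi=\gamma+2\eta$. Since $\|P_s-\omega_s\|_1$ is the rejection probability, $\mathbb E\|P_S-P_{S'}\|_1\le\xi$ for independent $S,S'\sim D^n$.

For $b\in\{\pm1\}^n$, let $P_b$ be the transcript law when $Z_i\sim D_{b_i}$ independently. Let $P=\mathbb E_bP_b$, with $b$ uniform. Convexity gives $\mathbb E_b\|P_b-P\|_1\le\xi$.

The probability of a classical partial transcript is a product with one factor for each party. Consequently,
$$M_t(b):=\frac{P_b(Y_{\le t})}{P(Y_{\le t})}=\prod_i(1+b_i\Delta_{i,t}),$$
where $\Delta_{i,t}\in[-1,1]$ starts at $0$ and changes only when Respondent $i$ speaks.

Under $P$, each $M_t(b)$ is a martingale. The process $G_t=\mathbb E_b|M_t(b)-1|$ is a submartingale with $\mathbb EG_N\le\xi$. Also, $|\Delta_{i,t}|=|\mathbb E_b[b_i(M_t(b)-1)]|\le G_t$.

Fix $b$ with $\mathbb E|M_N(b)-1|\le\xi$. Write $M_t=M_t(b)$ and $L_t=M_t(1,\dots,1)$. For $0<\lambda\le1$, let $\tau$ be the first time at which
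$$|M_t-1|\ge\tfrac12,\qquad G_t\ge\tfrac12,\qquad\text{or}\qquad|L_t-1|\ge\lambda .$$
If $t\le\tau$ and Respondent $i$ speaks at time $t$, then $L_t-L_{t-1}=h_t(M_t-M_{t-1})$, where
$$h_t=b_i\,\frac{L_{t-1}}{M_{t-1}}\cdot\frac{1+b_i\Delta_{i,t-1}}{1+\Delta_{i,t-1}},\qquad|h_t|\le12 .$$
Put $h_t=0$ at all other times. Then $h$ is predictable, and $L_{t\wedge\tau}-1$ is the transform of $M_t-1$ by $h$.

Burkholder's inequality [23] states that a transform $g$ of a martingale $f$, by predictable multipliers bounded by $1$, satisfies $\lambda\Pr[\max_t|g_t|\ge\lambda]\le2\mathbb E|f_N|$. So the third stopping condition holds at time $\tau$ with probability at most $24\xi/\lambda$. By Doob's maximal inequality, each of the first two has probability at most $2\xi$.

It follows that $\Pr[|L_N-1|\ge\lambda]\le28\xi/\lambda$, and hence
$$\tfrac12\|P_{(1,\dots,1)}-P\|_1=\mathbb E(1-L_N)_+\le\lambda+28\xi/\lambda .$$
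If $28\xi\le1$, optimizing $\lambda$ bounds this by $11\sqrt\xi$. Otherwise that bound is trivial. The same argument applies to $(-1,\dots,-1)$, and the triangle inequality completes the proof. ∎

## Appendix E: Proofs of Theorem 5 and Corollary 2

### A. Quantum Strategies

In step $t=1,\dots,L$, Respondent $i_t$ receives a register $I_t$ and returns a register $O_t$. A *substrategy* for Respondent $i$ is a sequence of positive semidefinite operators $P(t)$ on the registers it has exchanged by time $t$. We require $P(0)\in[0,1]$, $P(t)=P(t-1)$ when $i\ne i_t$, and
$$\operatorname{Tr}_{O_t}P(t)\preceq P(t-1)\otimes\mathbb I_{I_t}\qquad\text{when }i=i_t. \tag{10}$$
It is a *strategy* if $P(0)=1$ and (10) always holds with equality. An operator written without a time argument is the final one.

We use the following results of Gutoski and Watrous [24, Theorems 5, 6 and 9; Corollaries 7 and 8].

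**(F1)** A Respondent with record $z$ is described by a strategy $R_z$ and an accepting operator $0\preceq C_z\preceq R_z$. A processor with output $w$ is described by operators $T_w\succeq0$ whose sum is a *co-strategy*. This means that
$$\sum_wT_w=T(L)\otimes\mathbb I_{O_L},\qquad\operatorname{Tr}_{I_t}T(t)=T(t-1)\otimes\mathbb I_{O_{t-1}},$$
with $T(t)\succeq0$, $T(0)=1$ and $O_0$ trivial. Every such family describes a processor. The probability that all Respondents accept and the output is $w$ equals $\operatorname{Tr}[T_w\bigotimes_iC^i_{z_i}]$.

**(F2)** Strategies and co-strategies form compact convex sets. For $Y\succeq0$, the maximum of $\operatorname{Tr}[TY]$ over co-strategies $T$ is the least $\lambda$ such that $Y\preceq\lambda G$ for some strategy $G$.

We also use the *parallel sum* [26] of positive semidefinite operators, defined by
$$\langle y,(A:B)y\rangle=\min_{y_1+y_2=y}\big(\langle y_1,Ay_1\rangle+\langle y_2,By_2\rangle\big).$$
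It is monotone in each argument and jointly homogeneous. The definition also gives $A:B\preceq B$ and $A:(A/\theta)=A/(1+\theta)$, as well as
$$(A\otimes\mathbb I):(B\otimes\mathbb I)=(A:B)\otimes\mathbb I,\qquad\operatorname{Tr}_O(A:B)\preceq(\operatorname{Tr}_OA):(\operatorname{Tr}_OB). \tag{11}$$
For the last inequality, use the splitting $y\otimes o=y_1\otimes o+y_2\otimes o$ for each basis vector $o$ of $O$.

Put $\mu_*=\mathbb E_a\mu_a$. Then $\mu_a\le2\mu_*$ pointwise. For a family indexed by records, the subscripts $a$ and $*$ denote its averages under $\mu_a$ and $\mu_*$.

### B. A Bound for Substrategies That Are Private at Every Step

**Claim 2.** *Let $P^i_z$ be substrategies such that $P^i_z(0)$ does not depend on $z$, and $P^i_z(t)\preceq\kappa P^i_{z'}(t)$ for all $i,t,z,z'$. Then every processor satisfies*
$$\mathbb E_a\operatorname{Tr}\Big[T_a\bigotimes_iP^i_a\Big]\le2^{-d}+n\kappa2^{-d/2}.$$

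*Proof.* Fix $i$ and $t$, and omit them from the notation. All the $P_z$ have the same support. On it, define $M_z=P_*^{-1/2}P_zP_*^{-1/2}$, so that $0\preceq M_z\preceq\kappa\mathbb I$. Then
$$\Delta_a:=M_a-\mathbb I=2^{-d}\sum_{x\ne0}(-1)^{a\cdot x}\,\frac{M_{(x,0)}-M_{(x,1)}}2 .$$
Orthogonality of characters gives $\mathbb E_a\Delta_a^2\preceq\beta^2\mathbb I$, where $\beta=\kappa2^{-d/2}/2$. Since $|\Delta_a|\preceq\beta\mathbb I/2+\Delta_a^2/(2\beta)$, we obtain $\mathbb E_a|\Delta_a|\preceq\beta\mathbb I$.

For real numbers $y_i\ge-1$, we have $\prod_i(1+y_i)\ge1-\sum_i|y_i|$. Apply this to the operators $\Delta^i_a$, which commute because they act on different tensor factors. Then conjugate by $\bigotimes_iP^i_*(t)^{1/2}$. For any set $J$ of Respondents and any time $t$, this gives operators $E_a\succeq0$ with
$$\bigotimes_{i\in J}P^i_a(t)\succeq\bigotimes_{i\in J}P^i_*(t)-E_a,\qquad\mathbb E_aE_a\preceq n\beta\bigotimes_{i\in J}P^i_*(t). \tag{12}$$

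Next we account for the mass lost at each step. For $\nu\in\mathbb F_2^d\cup\{*\}$, put
$$N_t(\nu)=\operatorname{Tr}\Big[(T(t)\otimes\mathbb I_{O_t})\bigotimes_iP^i_\nu(t)\Big].$$
The initial value $N_0\le1$ does not depend on $\nu$. Let
$$Q_z(t)=P^{i_t}_z(t-1)\otimes\mathbb I_{I_t}-\operatorname{Tr}_{O_t}P^{i_t}_z(t)\succeq0 .$$
By (F1), the loss in step $t$ is
$$l_t(\nu):=N_{t-1}(\nu)-N_t(\nu)=\operatorname{Tr}\Big[T(t)\Big(Q_\nu(t)\otimes\bigotimes_{i\ne i_t}P^i_\nu(t)\Big)\Big]\ge0 .$$

We have $0\preceq Q_a(t)\preceq2Q_*(t)$ and $\mathbb E_aQ_a(t)=Q_*(t)$. So (12), with $J=[n]\setminus\{i_t\}$, gives
$$Q_a(t)\otimes\bigotimes_{i\in J}P_a^i(t)\succeq Q_a(t)\otimes\bigotimes_{i\in J}P_*^i(t)-2Q_*(t)\otimes E_a .$$
Averaging over $a$ yields
$$\mathbb E_a\,l_t(a)\ge(1-2n\beta)\,l_t(*). \tag{13}$$

Now apply (12) with $J=[n]$ and $t=L$. Since $\mathbb E_a\operatorname{Tr}[T_a\bigotimes_iP_*^i]\le2^{-d}N_L(*)$, we get
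$$\mathbb E_a\sum_{w\ne a}\operatorname{Tr}\Big[T_w\bigotimes_iP^i_a\Big]\ge(1-2^{-d}-n\beta)N_L(*). \tag{14}$$

For each $a$, the mass of the correct output, the mass of the incorrect outputs and the losses add up to $N_0$. Also $N_0=N_L(*)+\sum_tl_t(*)$. Subtracting (13) and (14), the average mass of the correct output is at most
$$(2^{-d}+n\beta)N_L(*)+2n\beta\sum_tl_t(*)\le2^{-d}+2n\beta .$$
This is the claimed bound. ∎

The error in (13) is proportional to the mass lost in that step. For this reason the number of rounds does not enter the bound.

### C. Proof of Theorem 5

Put $\theta=\max\{\sqrt\delta,1/n\}$ in the quantum case and $\theta=\max\{\delta,1/n\}$ in the classical case. In Steps 1–3 we fix one Respondent and a reference record $z_\circ$, and we write $R_\circ=R_{z_\circ}$.

**(Step 1: Privacy as an operator inequality.)** Let $H=C_z-e^\varepsilon C_{z_\circ}$. By (1) and (F1), $\operatorname{Tr}[T'H]\le\delta$ whenever $0\preceq T'\preceq T$ for a co-strategy $T$. Semidefinite duality gives
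$$\max_{0\preceq T'\preceq T}\operatorname{Tr}[T'H]=\inf_{Y\succeq0,\ Y\succeq H}\operatorname{Tr}[TY],$$
because the program on the right is strictly feasible.

The co-strategies form a compact convex set, so the minimax theorem gives $\inf_Y\max_T\operatorname{Tr}[TY]\le\delta$. By (F2) and compactness, $H\preceq\delta G_z$ for some strategy $G_z$. Thus
$$C_z\preceq e^\varepsilon R_\circ+\delta G_z. \tag{15}$$

**(Step 2: Splitting the accepting operator.)** Define the strategy $\tilde R_z=(R_z+\theta G_z)/(1+\theta)$. We construct $F_z\succeq0$ with
$$C_z\preceq(1+\theta)(F_z+\theta G_z),\qquad F_z\preceq(1+\theta)^2\tilde R_z,\qquad F_z\preceq e^\varepsilon R_\circ. \tag{16}$$

Douglas' lemma [25] states that $AA^\dagger\preceq BB^\dagger$ implies $A=BK$ for a contraction $K$. Apply it to (15), with $A=C_z^{1/2}$ and the block row $B=\big[(e^\varepsilon R_\circ)^{1/2}\ \ (\delta G_z)^{1/2}\big]$. It gives
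$$C_z^{1/2}=f+g,\qquad ff^\dagger\preceq e^\varepsilon R_\circ,\qquad gg^\dagger\preceq\delta G_z .$$

In the quantum case, put $F_z=ff^\dagger$. For any operators $A$ and $B$,
$$(A+B)(A+B)^\dagger\preceq(1+\theta)AA^\dagger+(1+1/\theta)BB^\dagger .$$
Apply this to $C_z^{1/2}=f+g$ and to $f=C_z^{1/2}-g$. Since $\delta\le\theta^2$ and $C_z\preceq R_z$, we obtain (16).

In the classical case, $C_z$ and $R_z$ are diagonal. Taking diagonal parts preserves strategies and co-strategies. So Step 1 needs privacy only against classical adversaries, and $G_z$ may be taken diagonal. Let $F_z$ be the entrywise minimum of $C_z$ and $e^\varepsilon R_\circ$. Then (16) follows from (15) and $\delta\le\theta$.

**(Step 3: Privacy at every step.)** Put $c=e^\varepsilon/\theta$ and $W_z(t)=\tilde R_z(t):(cR_\circ(t))$. By (11), $W_z$ is a substrategy. Its initial value $c/(1+c)$ does not depend on $z$. By (16),
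$$F_z=(1+\theta)\big(F_z:(F_z/\theta)\big)\preceq(1+\theta)^3W_z. \tag{17}$$

Define the substrategy
$$P_z(t)=\frac{W_z(t)+\theta R_\circ(t)+2\theta G_*(t)}{1+3\theta}.$$
Only the first term depends on $z$, and $0\preceq W_z(t)\preceq cR_\circ(t)$. Hence $P_z(t)\preceq\kappa P_{z'}(t)$ for all $t,z,z'$, with
$$\kappa=1+c/\theta\le2e^\varepsilon n^2 .$$
Moreover, $G_a\preceq2G_*$. Averaging (16) and (17) under $\mu_a$ therefore gives
$$C_a\preceq(1+\theta)^4(W_a+\theta G_a)\preceq(1+\theta)^4(1+3\theta)P_a\preceq e^{7\theta}P_a. \tag{18}$$

**(Step 4: Conclusion.)** By (F1), (18) and Claim 2,
$$\Pr[\text{success}]=\mathbb E_a\operatorname{Tr}\Big[T_a\bigotimes_iC^i_a\Big]\le e^{7n\theta}\big(2^{-d}+2e^\varepsilon n^32^{-d/2}\big)\le3n^32^{-d/2}e^{\varepsilon+7n\theta}.$$
Finally, $n\theta\le1+n\sqrt\delta$ in the quantum case, and $n\theta\le1+n\delta$ in the classical case. This completes the proof of Theorem 5. ∎

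### D. Proof of Corollary 2

**Lower bounds.** Suppose $n\le d/(100\sqrt\delta)$ in the quantum case, or $n\le d/(100\delta)$ in the classical case. Then $n\le d2^{d/8}$, so Theorem 5 bounds the success probability by
$$3e^8d^3\,2^{-d/8}e^{0.07d}.$$
This tends to zero, because $0.07<(\ln2)/8$.

**Classical upper bound.** Each Respondent reveals its record with probability $\delta$ and always accepts. This is $(0,\delta)$-DP. Some incorrect parity remains consistent with the revealed records with probability at most $2^d(1-\delta/2)^n$. So $n=O(d/\delta)$ suffices.

**Quantum upper bound.** Let $p$ be the largest power of two with $p\le\sqrt{\delta/8}$. By Theorem 1, the $p$-sealed protocol is certified $(1,\delta)$-DP. Use $100$ blocks of $\lceil2(d+8)/p\rceil$ Respondents each.

A block *votes* for $a$ if $a$ is the unique parity consistent with its open records. If some $a$ receives $h>50$ votes, put $\alpha=\pi(h-50)/100$ and
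$$\sigma_x=\sin^2\!\alpha\,|a\rangle\langle a|+\cos^2\!\alpha\,|\bot\rangle\langle\bot| .$$
Otherwise put $\sigma_x=|\bot\rangle\langle\bot|$. The corresponding isometry needs only reversible Gaussian elimination, counting and controlled rotations.

Changing one block changes each vote count by at most one. It cannot replace one strict majority by another. Hence it moves $\sqrt{\sigma_x}$ by at most $\pi/100$ in Hilbert–Schmidt norm. For a fixed dataset the blocks are independent, so Efron–Stein and Lemma 2 bound the rejection probability by
$$\tfrac12\cdot100\cdot(\pi/100)^2<0.05 .$$

Under $\mu_a$, a block fails to vote for $a$ with probability at most $2^de^{-(d+8)}\le e^{-8}$. If all blocks vote for $a$, the output is $a$. The success probability is therefore at least $0.95-100e^{-8}>0.9$. ∎

## Appendix F: Comparison with Prior Work

### A. Comparison with [1]

For a trusted processor running a permutation-invariant $(\varepsilon,0)$-DP learner with $1/n\le\varepsilon<1$, Theorem 4 of [1] bounds the leaked information by $(|\mathcal Z|-1)\ln(ne\varepsilon)$. The bound in Corollary 1 is logarithmic in $|\mathcal Z|$, tends to zero as $n$ grows, and holds for every processor. It applies to our protocol and to independent records, whereas the bound in [1] holds for every law of the dataset. Substituting our bound into Theorem 1 of [1] gives a generalization guarantee for any hypothesis computed from $\hat B$.

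### B. Comparison with [5] and [27]

The main protocol in [5] achieves pure privacy and constant error on worst-case inputs, which we do not claim. Its guarantee requires exact preservation of the prescribed messages. Theorem 1 assumes nothing about the processor and uses a test performed in the same run. Theorem 5 shows that, in this tested model, pure privacy is incompatible with matching a trusted processor on all tasks.

Angrisani and Kashefi [27] learn parities under quantum local privacy from *quantum examples*, each of which is a superposition over the whole domain. In our model each Respondent has one classical example.

### C. Comparison with [7], [8], [12] and [14]

The square in Theorem 1 matches the known trade-off for sealing a single message [7], [8]. Theorem 1 attains it with a classical certificate and in the form of differential privacy. It also bounds the joint leakage of any number of sealed records.

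Theorem 2 follows the principle of [12] that privacy gives gentleness. Our proof covers approximate privacy and quantum outputs. Gentleness is a property of the honest measurement, so the guarantees against other strategies require Theorem 1.

The overhead $m^2$ parallels the conversion from privacy to replicability in [14]. That conversion concerns the output of a trusted algorithm. Theorems 1 and 3 extend the stability guarantee to the full memory of an adversarial processor, and Theorem 4 shows that this extension requires quantum communication.
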